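# Uniform Bounds on the Operator Norm at the Tracy–Widom Scale and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the entries of an $N\times T$ matrix $X(\beta)$ be independent copies of a centered, unit-variance Gaussian process with correlation $\rho$ on an arbitrary set $\mathbf B$. We prove that, up to absolute constants,
$$\mathbb E\sup_{\beta\in\mathbf B}\|X(\beta)\|-\mathbb E\|X(\beta_0)\|\asymp\gamma_2(\mathbf B,d\wedge r_*),$$
where $d=\sqrt{1-\rho^2}$, $\gamma_2$ is Talagrand's functional, and $r_*$ solves $\gamma_2(\mathbf B,d\wedge r)=\sqrt{\min(N,T)}\,r^4$. For non-Gaussian entries and doubling index sets of positive dimension, we show that the supremum has a universal Gumbel limit. We use these results to find the exact rate of the operator norm minimizing estimator and to conduct inference on the number of factors in functional data.

## 1 Introduction

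The operator norm of an $N\times T$ matrix with independent, centered, unit-variance entries is known with great precision. Put $n=\min(N,T)$. Under moment conditions the norm is asymptotic to $\sqrt N+\sqrt T$ (Geman, 1980). Its fluctuations have order only $n^{-1/6}$ and follow the Tracy–Widom law (Johnstone, 2001). Tests for the number of factors rest on this second-order theory (Onatski, 2009).

Much less is known when the entries depend on a parameter. For sub-Gaussian entries, Franguridi and Moon (2019) bounded $\mathbb E\sup_\beta\|X(\beta)\|$ by a multiple of $\sqrt{\max(N,T)}+\gamma_2(\mathbf B,d_{\mathbf B})$. In the Gaussian case the comparison argument of Chevet (1978) gives $\sqrt N+\sqrt T+\mathbb E\sup_\beta|x_{11}(\beta)|$. Recent two-sided estimates for tensors (Lin and Lu, 2026; Dai and Wang, 2026) determine the whole norm up to a constant factor. None of these results identifies how much is lost by taking the supremum.

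At the Tracy–Widom scale, the results we know concern particular families. Paquette and Zeitouni (2017) treat the minors of a Gaussian unitary matrix. The closest work is Bao and Cipolloni (2025), on the numerical radius, that is, on the Hermitian family $H_1\cos\theta+H_2\sin\theta$. They found that the top eigenvalue decorrelates at distance $n^{-1/6}$, computed the second-order term of its maximum, and asked for the fluctuations.

This paper develops the second-order theory for general processes. Our main result, Theorem 1, is a majorizing measure theorem for the *excess* of the supremum over the norm of one matrix. It is two-sided and holds for all $N$, $T$ and all standardized Gaussian processes. Theorem 2 shows that the law of the supremum is universal and depends only on correlations close to $\pm1$. Theorem 3 gives the exact second-order term and a Gumbel limit, without stationarity or smoothness.

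The main difficulty is the lower bound in Theorem 1, because $\beta\mapsto\|X(\beta)\|$ is not Gaussian and the excess is usually tiny compared with the norm. We obtain it from the entropy cost of raising the top singular value, together with a comparison between rectangular and symmetric matrices. Related comparisons appear for spin glasses in Bates and Sohn (2025). Theorem 2 combines the smoothing scheme of Chernozhukov, Chetverikov and Kato (2013, 2015) with Green function comparison (Erdős, Yau and Yin, 2012).

The scope is as follows. Theorem 1 requires Gaussian entries. Theorems 2 and 3 require $N\asymp T$ and an index set of polynomial complexity. Unlike Franguridi and Moon, we do not allow serial dependence.

Section 2 proves the two-sided bound, Section 3 studies the distribution of the supremum, Section 4 gives the applications, and Section 5 concludes. Technical proofs are in the appendices.

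We assume $n=N\le T$, transposing if necessary, and write $\mu=\sqrt N+\sqrt T$. The matrix $G$ has independent $N(0,1)$ entries, $s_j(\cdot)$ is the $j$-th largest singular value, and all processes are separable. The constants $c,C>0$ may change from line to line. They are absolute in Section 2 and Appendix A. Elsewhere they may depend on the constants in the assumptions and on fixed exponents.

## 2 Sharp uniform bound on the operator norm

### 2.1 The truncated chaining functional

For a pseudometric space $(\mathbf B,d)$, let
$$\gamma_2(\mathbf B,d)=\inf\sup_{\beta}\sum_{k\ge0}2^{k/2}d(\beta,B_k),$$
where the infimum is over subsets with $|B_0|=1$ and $|B_k|\le2^{2^k}$. The majorizing measure theorem states that a centered Gaussian process has expected supremum comparable to $\gamma_2$ of its $L^2$ metric (Talagrand, 2021).

Suppose that $d\le1$ and $0<\gamma_2(\mathbf B,d)<\infty$, and put $\gamma(r)=\gamma_2(\mathbf B,d\wedge r)$. Then $\gamma(r)$ is nondecreasing and $\gamma(r)/r$ is nonincreasing. Hence there is a unique $r_*>0$ with
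$$\Gamma:=\gamma(r_*)=\sqrt n\,r_*^4.\tag{1}$$

If the subsets $A_1,\dots,A_M$ cover $\mathbf B$, then
$$\gamma(r)\le Cr\sqrt{\log M}+C\max_j\gamma_2(A_j,d).\tag{2}$$
This is trivial for $M=1$. Otherwise, let $k_0\ge0$ be minimal with $2^{2^{k_0}}\ge M$. Take $B_k$ to be a single point for $k\le k_0$, and the union of near-optimal level $k-1$ sets of the $A_j$ for $k>k_0$.

We also use the tail bound
$$\mathbb P\big(|\,\|G\|-\mu|>t\big)\le C\exp(-n^{1/4}t^{3/2}/C),\qquad t>0.\tag{3}$$
For $t\le c\sqrt n$ this is Theorem 2 of Ledoux and Rider (2010), written for singular values. It extends to all $t$ by Gaussian concentration and $\sqrt T-1\le\mathbb E\|G\|\le\mu$.

### 2.2 The main result

**Assumption 1.** The processes $x_{it}(\cdot)$ are independent copies of a centered Gaussian process $x(\cdot)$ on $\mathbf B$ with unit variance and correlation $\rho$. The pseudometric $d=\sqrt{1-\rho^2}$ satisfies $0<\gamma_2(\mathbf B,d)<\infty$.

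Up to a factor $\sqrt2$, $d$ is the distance between the tensors $x(\beta)\otimes x(\beta)$. It ignores the sign of $x(\beta)$, as does the operator norm. For $A\subset\mathbf B$, write
$$Z_A=\sup_{\beta\in A}\|X(\beta)\|,\qquad\Delta(A)=\mathbb EZ_A-\mathbb E\|G\|.$$

We begin with the increments of the norm.

**Lemma 1.** *Let $G'$ be an independent copy of $G$, let $\rho^2+r^2=1$ with $r\ge0$, and let $\xi=\|G\|-\|\rho G+rG'\|$. For $\lambda\in\mathbb R$ and $p\ge1$,*
$$\mathbb Ee^{\lambda\xi}\le e^{2\lambda^2r^2},\qquad\|\xi\|_{L^p}\le C\sqrt p\,\min\{r,(p/n)^{1/6}\}.$$

*Proof.* By symmetry assume $\rho\ge0$, so $\rho=\cos\theta_0$ with $\theta_0\le\pi r/2$. We use the Maurey–Pisier rotation $G_\theta=G\cos\theta+G'\sin\theta$ (Pisier, 1986). Since $G_\theta$ and $\partial_\theta G_\theta$ are independent standard Gaussian matrices, $\partial_\theta\|G_\theta\|$ is standard normal for each $\theta$. Integrating over $[0,\theta_0]$ and applying Jensen's inequality gives the first claim, and hence $\|\xi\|_{L^p}\le Cr\sqrt p$. By (3), also $\|\xi\|_{L^p}\le Cn^{-1/6}p^{2/3}$. ∎

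Let $u,v$ be the top singular vectors of $G$. The matrix $G^h=G+huv'$ has norm $\|G\|+h$ for $h\ge0$. Let $K(h)$ be the relative entropy of its law with respect to the law of $G$.

**Lemma 2.** $K(h)\le C(n^{1/6}h+n^{1/4}h^{3/2}+h^2)$.

*Proof.* See Appendix A. ∎

The entropy inequality $\mathbb E_Q\,\xi\le\lambda^{-1}\big(\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\lambda\xi}\big)$ and Lemma 1 now give
$$\mathbb E\|\rho G^h+rG'\|\ge\mathbb E\|G\|+h-3r\sqrt{K(h)}.\tag{4}$$
Thus a gain in the top singular value survives the addition of a little noise. The next lemma exploits this.

**Lemma 3 (Small sets).** *There is an absolute constant $L\ge2$ such that, if $A$ has diameter $r\le1/L$ and $\gamma_2(A,d)\ge L\sqrt n\,r^4$, then $\Delta(A)\ge c\,\gamma_2(A,d)$.*

*Proof.* Fix $\beta_0\in A$. After changing signs, assume $\rho_\beta:=\rho(\beta,\beta_0)\ge0$. The process $y(\beta)=x(\beta)-\rho_\beta x(\beta_0)$ is independent of $x(\beta_0)$ and has standard deviation $r_\beta=(1-\rho_\beta^2)^{1/2}\le r$. Since $r\le1/2$, we have $|\rho_\beta-\rho_{\beta'}|\le|r_\beta-r_{\beta'}|$, and so
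$$d(\beta,\beta')^2\le\mathbb E(x(\beta)-x(\beta'))^2\le2\,\mathbb E(y(\beta)-y(\beta'))^2.$$
By the majorizing measure theorem there is a finite $F\subset A$ containing $\beta_0$ with
$$w:=\mathbb E\max_Fy\ge c_0\gamma_2(A,d)\ge c_0r/2.$$

Put $G=X(\beta_0)$ and $W(\beta)=X(\beta)-\rho_\beta G$. Given $G$, the process $u'W(\cdot)v$ is a copy of $y$ and is independent of $W^\perp=W-(u'Wv)uv'$. For $\epsilon=\min(1/2,c_0/4)$ we may therefore write
$$u'Wv=\epsilon y_1+\sqrt{1-\epsilon^2}\,y_2,$$
where $y_1,y_2$ are copies of $y$ and $y_1$, $y_2$, $(G,W^\perp)$ are independent.

Let $\hat\beta$ maximize $y_1$ over $F$. Then $y_1(\hat\beta)\ge y_1(\beta_0)=0$. Condition on $y_1$ and put $h=\epsilon y_1(\hat\beta)/\rho_{\hat\beta}$, which lies between $\epsilon y_1(\hat\beta)$ and $y_1(\hat\beta)$. The matrix $W^\perp(\hat\beta)+y_2(\hat\beta)uv'$ is distributed as $r_{\hat\beta}G'$, independently of $G$. Hence $X(\hat\beta)$ equals $\rho_{\hat\beta}G^h+r_{\hat\beta}G'$ up to an error of norm at most $\epsilon^2|y_2(\hat\beta)|$.

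Apply (4) and Lemma 2, and average over $y_1$ using Jensen's inequality:
$$\Delta(A)\ge\epsilon w-\epsilon^2r-Cr\big(n^{1/12}w^{1/2}+n^{1/8}w^{3/4}+w\big).$$
Here $\epsilon^2r\le\epsilon w/2$. The bounds $w\ge c_0r/2$ and $w\ge c_0L\sqrt n\,r^4$ imply $w\ge cL^{1/3}n^{1/6}r^2$. The last term is therefore at most $Cw(L^{-1/6}+L^{-1/4}+L^{-1})$, which is below $\epsilon w/4$ for large $L$. ∎

For separated sets we need a Sudakov minoration. Slepian's inequality does not compare two rectangular models directly, because $\langle u,\tilde u\rangle\langle v,\tilde v\rangle$ can be negative. We pass through symmetric matrices, which costs only $Cn^{-1/6}$.

**Lemma 4 (Separated sets).** *There is an absolute constant $L'$ with the following property. If $A$ consists of $M\ge2$ points at mutual distances at least $r$, where $r\le1/L'$ and $\sqrt{\log M}\ge L'\sqrt n\,r^3$, then*
$$\Delta(A)\ge cr\sqrt{\log M}-Cn^{-1/6}.$$

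*Proof.* Set $\varrho_{aa}=1$ and $\varrho_{ab}=\varrho=\sqrt{1-r^2}$ for $a\ne b$, so that $|\rho(a,b)|\le\varrho_{ab}$. Let $(H_a)_{a\in A}$ be centered, jointly Gaussian, symmetric $N\times N$ matrices with
$$\mathbb E(u'H_au)(\tilde u'H_b\tilde u)=2\varrho_{ab}\langle u,\tilde u\rangle^2.$$
Let $(\tilde H_a)$ be an independent family of the same kind, of size $T$. For unit vectors $u,v$, the processes $u'X(a)v$ and $\frac12(u'H_au+v'\tilde H_av)$ have unit variance. Their covariances satisfy
$$\rho(a,b)\langle u,\tilde u\rangle\langle v,\tilde v\rangle\le\tfrac12\varrho_{ab}\big(\langle u,\tilde u\rangle^2+\langle v,\tilde v\rangle^2\big).$$
Write $\lambda_1$ for the largest eigenvalue. Slepian's inequality and the independence of the two families give, for any fixed $b\in A$,
$$\mathbb EZ_A\ge\tfrac12\mathbb E\max_a\lambda_1(H_a)+\tfrac12\mathbb E\lambda_1(\tilde H_b).\tag{5}$$

Now take standard Gaussian $N\times T'$ matrices $Q_a$ with pairwise entrywise correlation $\sqrt\varrho$. Their mutual distances equal $\sqrt{1-\varrho}\in[r/\sqrt2,r]$, so their index set has $\gamma_2\ge cr\sqrt{\log M}$. For large $L'$, Lemma 3 gives
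$$\mathbb E\max_a\|Q_a\|-\mathbb E\|Q_b\|\ge cr\sqrt{\log M}\quad\text{for all }T'\ge N.$$
As $T'\to\infty$, the family $(Q_aQ_a'-T'I)/\sqrt{T'}$ converges in law to $(H_a)$. Hence $\|Q_a\|-\sqrt{T'}$ converges jointly to $\lambda_1(H_a)/2$, and (3) provides uniform integrability. It follows that
$$\tfrac12\mathbb E\max_a\lambda_1(H_a)\ge\tfrac12\mathbb E\lambda_1(H_b)+cr\sqrt{\log M},\qquad\tfrac12\mathbb E\lambda_1(H_b)\ge\sqrt N-CN^{-1/6}.$$
The second bound also holds for $\tilde H_b$, with $T$ in place of $N$. Substitute these bounds in (5) and use $\mathbb E\|G\|\le\mu$. ∎

The next lemma removes the additive error.

**Lemma 5.** $\Delta(\{a,b\})\ge c\min\{d(a,b),n^{-1/6}\}$.

*Proof.* Let $\xi=\|X(a)\|-\|X(b)\|$, so that $\Delta(\{a,b\})=\mathbb E|\xi|/2$. For $d(a,b)\le d_0:=n^{-1/6}/L$, Lemma 3 applies.

The norm is an even function, so its Hermite expansion gives $\mathbb E\xi^2=\sum_{k\ge1}c_k(1-\rho^{2k})$ with $c_k\ge0$. This is increasing in $d$, and hence $\|\xi\|_{L^2}\ge cd_0$ whenever $d\ge d_0$. Since $\|\xi\|_{L^4}\le Cn^{-1/6}$, Hölder's inequality gives $\mathbb E|\xi|\ge\|\xi\|_{L^2}^3/\|\xi\|_{L^4}^2\ge cn^{-1/6}$. ∎

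We can now prove the main result.

**Theorem 1.** *Under Assumption 1, for all $N$ and $T$, with $\Gamma$ defined by (1),*
$$c\,\Gamma\le\mathbb E\sup_{\beta\in\mathbf B}\|X(\beta)\|-\mathbb E\|G\|\le C\,\Gamma.$$

*Proof. Upper bound.* Choose $(B_k)$ such that $\sum_k2^{k/2}(d(\beta,B_k)\wedge r_*)\le2\Gamma$ for all $\beta$. Let $\pi_k\beta$ be a nearest point of $B_k$, and put $r_k=(2^k/n)^{1/6}$.

There are at most $2^{2^{k+1}}$ links $(\pi_k\beta,\pi_{k-1}\beta)$ at level $k\ge1$. Apply Lemma 1 with $p=2^{k+2}$ and Markov's inequality. For $t\ge2$, outside an event of probability $\sum_k(2/t^2)^{2^{k+1}}\le Ct^{-4}$, the increment of the norm along every link is at most $Ct\,2^{k/2}(d(\pi_k\beta,\pi_{k-1}\beta)\wedge r_k)$. Summing along the chains, using the triangle inequality and integrating in $t$, we get
$$\Delta(\mathbf B)\le C\sup_\beta\sum_k2^{k/2}\big(d(\beta,B_k)\wedge r_k\big).$$
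If $d(\beta,B_k)>r_*$, then $2^{k/2}r_*\le2\sqrt n\,r_*^4$, that is, $r_k\le2^{1/3}r_*$. So in every case $d(\beta,B_k)\wedge r_k\le2^{1/3}(d(\beta,B_k)\wedge r_*)$, and $\Delta(\mathbf B)\le C\Gamma$.

*Lower bound.* Let $r=\kappa\min(r_*,1)$ for a small absolute constant $\kappa$. Since $d\le1$,
$$\gamma(r)\ge\kappa\Gamma,\qquad\sqrt n\,r^4\le\kappa^4\Gamma,\qquad r\le\kappa.$$
Take a maximal $r$-separated set, of size $M$, and let $A_1,\dots,A_M$ be the balls of radius $r$ around its points. By (2), for a constant $c_1$ that does not depend on $\kappa$, either
$$\max_j\gamma_2(A_j,d)\ge c_1\kappa\Gamma\qquad\text{or}\qquad r\sqrt{\log M}\ge c_1\kappa\Gamma.$$
Note that $c_1\kappa\Gamma\ge c_1\kappa^{-3}\sqrt n\,r^4$. Fix $\kappa$ so small that Lemma 3 applies in the first case and Lemma 4 in the second.

The first case gives $\Delta(\mathbf B)\ge c\Gamma$. In the second, $M\ge2$ and $\Delta(\mathbf B)\ge c\Gamma-Cn^{-1/6}$. This suffices unless $\Gamma\le Cn^{-1/6}$. In that event (1) gives $r_*\le Cn^{-1/6}$, so $\Gamma\le Cr_*\le Cr$. Lemma 5 then yields $\Delta(\mathbf B)\ge c\min(r,n^{-1/6})\ge c\Gamma$. ∎

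**Remarks**

(i) We always have $\Gamma\le\gamma_2(\mathbf B,d)$. The two are comparable exactly when $\gamma_2(\mathbf B,d)\gtrsim\sqrt n\,\mathrm{diam}(\mathbf B)^4$. For a fixed process, the excess tends to zero if and only if $\gamma(0+)=0$. It does not depend on $\max(N,T)$, up to constants.

(ii) Let $\mathcal N(\varepsilon)$ be the covering number of $(\mathbf B,d)$. If $\log\mathcal N(\varepsilon)\asymp\varepsilon^{-\alpha}$ with $0<\alpha<2$, the bounds of Dudley and Sudakov give $\gamma(r)\asymp r^{1-\alpha/2}$. The excess then has exact order $n^{-(2-\alpha)/(12+2\alpha)}$.

(iii) For $x(\beta)=\langle g,\beta\rangle$ on the unit sphere of $\mathbb R^k$, the supremum is the injective norm of an $N\times T\times k$ Gaussian tensor. For $2\le k\le n$ its mean exceeds $\mathbb E\|G\|$ by an amount of exact order $n^{-1/6}(k\log(en/k))^{2/3}$. This interpolates between the Tracy–Widom scale and $\sqrt n$.

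## 3 Distribution of the supremum

### 3.1 Gaussian approximation

We now drop Gaussianity.

**Assumption 2.** We have $N\le T\le C_0N$. The processes $x_{it}(\cdot)$ are independent and centered, with unit variance and common correlation $\rho$. For each $p$, $\mathbb E|x_{it}(\beta)|^p\le C_p$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Put
$$\mathcal H(X)=\begin{pmatrix}0&X\\X'&0\end{pmatrix},\qquad R(z)=(z-\mathcal H(X))^{-1},\qquad\Pi=\mathrm{diag}(N^{-1/2}I_N,\;T^{-1/2}I_T).$$
Fix a small $\delta>0$, and let $z_0=\mu+\mathrm in^{-1/6}$ and $z_1=\mu+2n^{-1/6+\delta}$. Let $\mathcal E$ be a deterministic family of polynomially many unit vectors that contains the coordinate vectors. Call $X$ *regular* if
$$|\,\|X\|-\mu|\le n^{-1/6+\delta},\qquad|e'(R(z_0)-\Pi)f|\le n^{-5/6+\delta}\quad(e,f\in\mathcal E).\tag{6}$$

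A matrix with independent standardized entries, bounded moments and $N\asymp T$ is regular w.o.p. This is rigidity and the anisotropic local law at the top edge (Knowles and Yin, 2017, Theorem 3.14 with $\Sigma=I$), rescaled to singular values.

Suppose that (6) holds, possibly with both bounds doubled. Let $|z-\mu|\le Cn^{-1/6+\delta}$, with $z$ at distance at least $n^{-1/6-\delta}$ from the spectrum. Then
$$|R(z)e|^2\le Cn^{-2/3+5\delta},\qquad|e'(R(z)-\Pi)f|\le Cn^{-5/6+4\delta}.\tag{7}$$
Indeed, $|R(z_0)e|^2=n^{1/6}|\mathrm{Im}\,e'R(z_0)e|\le2n^{-2/3+\delta}$. The identity $R(z)-R(z_0)=(z_0-z)R(z)R(z_0)$ then gives the first bound and, in turn, the second.

We need two facts about the Gaussian model. The first is a quantitative form of the eigenvector decorrelation studied for Wigner matrices by Bordenave, Lugosi and Zhivotovskiy (2020) and Cipolloni et al. (2024).

**Lemma 6.** *Let $N\le T\le C_0N$, and let $X_0,X_1$ be standard Gaussian matrices with entrywise correlation $\rho$. Let $q=\langle u_0,u_1\rangle\langle v_0,v_1\rangle$ be the overlap of their top singular vectors. For each $\epsilon>0$, uniformly in $|\rho|<1$,*
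$$|q|\le n^{-2/3+\epsilon}(1-\rho^2)^{-2}\quad\text{w.o.p.}$$

*Proof.* See Appendix B. ∎

**Lemma 7 (Anti-concentration).** *Under Assumption 2 with Gaussian entries, let $|A|\le n^{C_0}$. For all $\epsilon,D>0$ and every interval $I$,*
$$\mathbb P(Z_A\in I)\le Cn^{1/6+\epsilon}|I|+Cn^{-D}.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $X$ satisfy Assumption 2, let $|A|\le n^{C_0}$, and let $\tilde X$ be a Gaussian model on $A$ with correlation $\tilde\rho$. Suppose that, for some $\kappa>0$, every pair in $A$ satisfies*
$$|\rho-\tilde\rho|\le n^{-1/3-\kappa}\qquad\text{or}\qquad\max(|\rho|,|\tilde\rho|)\le1-n^{-1/3+\kappa}.$$
*Then*
$$\sup_x\Big|\mathbb P\Big(\max_A\|X(\beta)\|\le x\Big)-\mathbb P\Big(\max_A\|\tilde X(\beta)\|\le x\Big)\Big|\le Cn^{-c},$$
*where $c,C$ depend only on $\kappa$, $C_0$ and $(C_p)$.*

*Proof.* See Appendix D. ∎

### 3.2 The limit law

**Assumption 3.** The space $(\mathbf B,d)$ is fixed and doubling: every ball is covered by a bounded number of balls of half its radius. Moreover, $\ell_n:=\log\mathcal N(n^{-1/6})\ge c\log n$ for large $n$.

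**Assumption 4.** There are deterministic sets $A_n\subset\mathbf B$ with $|A_n|\le n^{C_0}$ and $\sup_\beta\min_{a\in A_n}\|X(\beta)-X(a)\|=O_p(n^{-1/5})$.

Assumption 4 holds when the increments are sub-Gaussian in a metric with polynomial covering numbers: take an $n^{-2}$-net, apply Dudley's bound to each entry, and use the Frobenius norm.

It also holds for the discontinuous quantile scores
$$x_{it}(\tau)=\frac{1\{e_{it}\le\tau\}-\tau}{\sqrt{\tau(1-\tau)}},$$
with independent uniform $e_{it}$ and $\tau$ in a compact subinterval of $(0,1)$. With probability tending to one, each cell of a grid of mesh $n^{-5}$ contains at most one $e_{it}$, so the grid realizes every matrix of indicators.

Define
$$\sigma=\tfrac12(N^{-1/2}+T^{-1/2})^{1/3},\qquad x_n=(\tfrac32\ell_n)^{2/3}.$$
Let $\mu_n^*$ be the $e^{-1}$-quantile of the supremum in the Gaussian model with correlation $\rho$.

**Theorem 3.** *Under Assumptions 2–4, $\mu_n^*=\sqrt N+\sqrt T+(1+o(1))\,\sigma x_n$, and for every real $w$,*
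$$\mathbb P\Big(\sup_{\beta\in\mathbf B}\|X(\beta)\|\le\mu_n^*+\frac{\sigma w}{\sqrt{x_n}}\Big)\to\exp(-e^{-w}).$$

*Proof.* See Appendix E. ∎

**Remarks**

(i) If $\mathbf B\subset\mathbb R^k$ is bounded with nonempty interior and $d\asymp|\beta-\beta'|^H$, then $x_n\sim(\frac k{4H}\log n)^{2/3}$. The simulation design $\xi_1\cos\beta+\xi_2\sin\beta$ of Franguridi and Moon, with $\beta\in[0,1]$, has $k=H=1$. Quantile scores have $k=1$ and $H=1/2$.

(ii) We do not give $\mu_n^*$ in closed form to the precision of the fluctuations. It depends only on $\rho$, $N$ and $T$, and can be simulated.

## 4 Applications

Both applications use the standard outlier calculation (Benaych-Georges and Nadakuditi, 2012) in the following form.

**Lemma 8.** *Let $X$ be regular, and let $P$ have bounded rank and singular vectors in $\mathcal E$, padded with zeros. Fix $\epsilon>0$ and let $z_1\le z\le\mu+n^{1/7}$. For large $n$, the number of singular values of $X+P$ above $z$ lies between the numbers of singular values of $P$ above $(1+\epsilon)(NT)^{1/4}$ and above $(1-\epsilon)(NT)^{1/4}$.*

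*Proof.* By Sylvester's law of inertia, the count equals the number of eigenvalues of $R(z)^{1/2}\mathcal H(P)R(z)^{1/2}$ above one. The resolvent identity, (7) and $|R(z)e|\le|R(z_1)e|$ give $e'(R(z)-\Pi)f=o(n^{-1/2})$ for small $\delta$. So $R(z)$ and $\Pi$ agree as quadratic forms on the range of $\mathcal H(P)$, up to a factor $1+o(1)$. By Ostrowski's theorem, the nonzero eigenvalues in question are $\pm(1+o(1))s_j(P)(NT)^{-1/4}$. ∎

### 4.1 Operator norm minimizing estimator

Franguridi and Moon proposed minimizing the operator norm of a matrix $\varepsilon(\beta)$ of moment functions, and proved consistency. We find the rate of this estimator.

Write $\varepsilon_{it}(\beta)=\nu(\beta)+\omega(\beta)x_{it}(\beta)$ on a compact interval, where $x_{it}$ satisfies Assumptions 2 and 4. Let $\nu$ and $\omega>0$ be continuously differentiable, and let $\nu$ vanish only at an interior point $\beta_0$.

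**Proposition 1.** *If $\dot\nu(\beta_0)\ne0$ and $\dot\omega(\beta_0)\ne0$, then any $\hat\beta$ that minimizes $\|\varepsilon(\beta)\|$ up to $o_p(1)$ satisfies*
$$(NT)^{1/4}(\hat\beta-\beta_0)\to_p-\,\mathrm{sgn}(\dot\omega(\beta_0))\,\frac{\omega(\beta_0)}{|\dot\nu(\beta_0)|}.$$

*Proof.* Let $e,f$ be the constant unit vectors in $\mathbb R^N$ and $\mathbb R^T$, and put $J_\beta(\vartheta)=\|X(\beta)+\vartheta(NT)^{1/4}ef'\|-\mu$. Then
$$\|\varepsilon(\beta)\|-\omega(\beta_0)\mu=(\omega(\beta)-\omega(\beta_0))\mu+\omega(\beta)J_\beta(\vartheta_\beta),\qquad\vartheta_\beta=(NT)^{1/4}\nu(\beta)/\omega(\beta).$$

Fix $\epsilon\in(0,1)$. For regular $X(\beta)$, Lemma 8 and convexity in $\vartheta$ give
$$J_\beta(\vartheta)\le o(1)\ \text{ for }|\vartheta|\le1-\epsilon,\qquad J_\beta(\vartheta)\ge n^{1/7}|\vartheta|/3\ \text{ for }|\vartheta|\ge1+\epsilon.$$
The top left singular vector $u$ satisfies $\langle e,u\rangle^2\le2|z_0-\|X\||^2|R(z_0)e|^2\le Cn^{-1+3\delta}$. Hence $J_\beta(\vartheta)\ge\|(I-ee')X(\beta)\|-\mu\ge-o(1)$ for every $\vartheta$. By Assumption 4, these three bounds hold uniformly in $\beta$, up to $o_p(1)$.

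Since $|\omega(\beta)-\omega(\beta_0)|\mu\le C|\vartheta_\beta|$, we have $|\vartheta_{\hat\beta}|\le1+\epsilon$ with probability tending to one. On this range put $t=(NT)^{1/4}(\beta-\beta_0)$. Then $\vartheta_\beta=t\dot\nu(\beta_0)/\omega(\beta_0)+o(1)$, and the first term of the objective is $t\dot\omega(\beta_0)\mu(NT)^{-1/4}+o(1)$. This is linear in $t$, with slope bounded away from zero. The minimizer is therefore within $O(\epsilon)$ of the endpoint $|\vartheta_\beta|=1$ at which $\omega$ is smaller. ∎

The estimator thus converges at the rate $(NT)^{1/4}$, against $(NT)^{1/2}$ for the method of moments. Its leading error is a deterministic drift toward lower variance.

### 4.2 Inference on the number of factors with functional data

Suppose that $Y(\beta)=P(\beta)+\omega(\beta)X(\beta)$ is observed on a grid $A$ with $|A|\le n^{C_0}$. Here $X$ satisfies Assumption 2, and the unknown $\omega$ is bounded above and away from zero. The signal $P$ is deterministic, and $k=\max_\beta\operatorname{rank}P(\beta)$ is at most a known constant $\bar k$.

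Let $\hat U(\beta)$ be the residual from the best rank-$\bar k$ approximation of $Y(\beta)$. Let $\hat\omega(\beta)^2$ and $\hat\rho$ be the uncentered sample variances and correlations of these residuals over $(i,t)$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $Z_A$ in the Gaussian model with correlation $\hat\rho$, and define
$$\hat k=\#\Big\{l:\ \max_{\beta\in A}s_l(Y(\beta))/\hat\omega(\beta)>c_\alpha\Big\}.$$

**Proposition 2.** *We have $\mathbb P(\hat k>k)\le\alpha+o(1)$, with equality if $k=0$. If $k\ge1$ and $\max_\beta s_k(P(\beta))/\omega(\beta)\ge(1+\epsilon)(NT)^{1/4}$ for some $\epsilon>0$, then $\mathbb P(\hat k\ge k)\to1$.*

*Proof.* Put $U=\omega X$. The matrix $\hat U-U$ has rank at most $2\bar k$, and $\|\hat U\|\le\|U\|=O(\sqrt n)$ w.o.p. Hence the Frobenius inner products of the $\hat U$'s and of the $U$'s differ by $O(n)$. With Rosenthal's inequality, this shows that $\hat\omega/\omega-1$ and $\hat\rho-\rho$ are uniformly $O(n^{-1+\delta})$ w.o.p.

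By Theorem 2 and Lemma 7, $\mathbb P(\max_\beta\|U(\beta)\|/\hat\omega(\beta)>c_\alpha)\to\alpha$. Weyl's inequality gives $s_{k+1}(Y(\beta))\le\|U(\beta)\|$, with equality if $k=0$. This proves the first claim. The second follows from Lemma 8 and $c_\alpha\le\mu+o(1)$. ∎

The estimator of Franguridi and Moon uses a threshold that exceeds the noise level by a diverging factor. Proposition 2 controls the error probability and detects factors down to the outlier threshold of a single matrix.

## 5 Conclusion

For standardized Gaussian entries, the cost of a supremum over the parameter is Talagrand's functional truncated at an explicit scale. For doubling parameter spaces of positive dimension, the supremum has universal Gumbel fluctuations. Whether Theorem 1 extends to non-Gaussian entries on arbitrary index sets is left open.

## Appendix A. Proof of Lemma 2

The singular values $s_1>\dots>s_N>0$ of $G$ are independent of its singular vectors. Their density is proportional to $e^{-V}$, where
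$$V(s)=\sum_j\Big(\frac{s_j^2}2-(T-N)\log s_j\Big)-\sum_{i<j}\log(s_i^2-s_j^2).$$
Put $p(z)=z-(T-N)/z$ and
$$V_1(z)=\partial_1V(z,s_2,\dots,s_N)=p(z)-\sum_{j\ge2}\frac{2z}{z^2-s_j^2}.$$
This function is increasing for $z>s_2$. The map $G\mapsto G^h$ translates $s_1$ by $h$, so
$$K(h)=\mathbb E\big[V(s_1+h,s_2,\dots)-V(s)\big]\le h\,\mathbb EV_1(z),$$
where from now on $z=\max(s_1,\mu)+\eta$ and $\eta=h+n^{-1/6}$.

Let $\zeta_j=(z^2-s_j^2)^{-1}$ and $S=\sum_{j\ge1}\zeta_j$. We integrate by parts with the bounded Lipschitz vector field $\phi_j=s_j\zeta_j$. There are no boundary terms, because the density vanishes when $s_i=s_j$ and $\phi_N$ vanishes when $s_N=0$. Thus $\mathbb E\sum\phi_j\partial_jV=\mathbb E\sum\partial_j\phi_j$.

The identities $s_j^2\zeta_j=z^2\zeta_j-1$ and $\zeta_i-\zeta_j=(s_i^2-s_j^2)\zeta_i\zeta_j$ give
$$\sum_j\phi_j\partial_jV=z^2\sum_j\zeta_j^2-\big(z^2S^2-zp(z)S+N\big).$$
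For $j\ge2$ we have $\partial_j\phi_j=(z^2+s_j^2)\zeta_j^2\ge z^2\zeta_j^2$. Also $\partial_1\phi_1\ge0$; for $s_1>\mu$ this follows from $\phi_1=s_1/(\eta(2s_1+\eta))$. Since $z\zeta_1\le1/\eta$, we conclude that $\mathbb E[z^2S^2-zp(z)S+N]\le\eta^{-2}$. Equivalently,
$$\mathbb E\big(p(z)-2zS\big)^2\le4\eta^{-2}+\mathbb E\big[p(z)^2-4N\big].$$

Now $p(\mu)=2\sqrt N$, and $p$ has derivative in $[0,2]$ on $[\mu,\infty)$. By (3), $\|z-\mu\|_{L^2}\le C\eta$. So the right side is at most $C(\eta^{-2}+\sqrt n\,\eta+\eta^2)$. Finally, $V_1(z)=p(z)-2zS+2z\zeta_1$, and therefore
$$\mathbb EV_1(z)\le C(\eta^{-1}+n^{1/4}\eta^{1/2}+\eta)\le C(n^{1/6}+n^{1/4}h^{1/2}+h).\qquad\blacksquare$$

## Appendix B. Proof of Lemma 6

Assume $\rho\ge0$ and write $X_1=\rho X_0+rG'$ with $r^2=1-\rho^2$. Take $\delta=\epsilon/12$. The claim is trivial unless $r\ge n^{-1/6+3\delta}$, which we assume.

In orthonormal bases that depend only on $X_0$ and begin with $u_0$ and $v_0$,
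$$X_1+hu_0v_0'=\begin{pmatrix}y&rg_2'\\rg_1&X^\circ\end{pmatrix},\qquad y=\rho\|X_0\|+rg_0+h.$$
Here $g_0,g_1,g_2$ are standard Gaussian, independent of each other and of $X^\circ$.

Let $R_{11},R_{12},R_{22}$ be the blocks of $(z_1-\mathcal H(X^\circ))^{-1}$. Since $s_j(X^\circ)\le s_j(X_1)$, the traces of the diagonal blocks and the Frobenius norms of all blocks are bounded by those for $X_1$. Applying (7) to $X_1$, and then the Hanson–Wright inequality, we get w.o.p.
$$g_1'R_{11}g_1\le\sqrt N+\varepsilon_n,\qquad g_2'R_{22}g_2\le\sqrt T+\varepsilon_n,\qquad|g_1'R_{12}g_2|\le\varepsilon_n,$$
where $\varepsilon_n=Cn^{1/6+4\delta}$.

By the Schur complement formula, $\|X_1+hu_0v_0'\|<z_1$ provided that
$$|y+r^2g_1'R_{12}g_2|<\sqrt{(z_1-r^2g_1'R_{11}g_1)(z_1-r^2g_2'R_{22}g_2)}$$
and both factors under the root are positive. We have
$$(\mu-r^2\sqrt N)(\mu-r^2\sqrt T)=\rho^2\mu^2+r^4\sqrt{NT},$$
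and both factors on the left are of order $\sqrt n$. The square root is therefore at least $\rho\mu+cr^4\sqrt n-Cr^2\varepsilon_n$. The left side of the required inequality is w.o.p. at most $\rho\mu+|h|+n^{-1/6+\delta}+rn^\delta+r^2\varepsilon_n$.

All the error terms are $o(r^4\sqrt n)$, so the inequality holds for $h=\pm cr^4\sqrt n/2$. Testing on $u_1,v_1$ gives $\|X_1\|+|hq|\le z_1$. Hence $|q|\le Cn^{-2/3+\delta}r^{-4}$. ∎

## Appendix C. Proof of Lemma 7

Let $E_a$ be the event that $a$ is the first maximizer in a fixed ordering of $A$. Write $X(b)=\rho(a,b)X(a)+W_b$, with $(W_b)$ independent of $X(a)$.

Raise the top singular value of $X(a)$ by $h$, keeping $(W_b)$ fixed. This raises $\|X(a)\|$ by $h$ and every other norm by at most $h$, so it maps $E_a$ into itself. A change of variables in the singular value density gives
$$\mathbb P(E_a,\,Z_A\in I+h)\ge\mathbb E\big[1\{E_a,\,Z_A\in I\}\,e^{-hV_1(s_1+h)}\big],$$
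where $s_1$ and $V_1$ are computed from $X(a)$.

Suppose that $X(a)$ is regular. Summing (7) over the first $N$ coordinates gives $\sum_jz_1/(z_1^2-s_j^2)=\sqrt N+O(n^{1/6+4\delta})$, and hence $V_1(z_1)\le Cn^{1/6+4\delta}$. For $0\le h\le h_0=n^{-1/6-5\delta}$ we have $s_1+h\le z_1$, so the exponential factor is at least $1/2$ for large $n$.

Summing over $a$ yields $\mathbb P(Z_A\in I+h)\ge\frac12\mathbb P(Z_A\in I)-Cn^{-D}$. Integrate over $[0,h_0]$ and use $\int\mathbb P(Z_A\in I+h)\,dh=|I|$. ∎

## Appendix D. Proof of Theorem 2

Let $\lambda=n^{1/6+\delta}$. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Each step below uses a statistic $\Lambda$ with $0\le\Lambda-\lambda Z_A\le C\log n$. By Lemma 7 with $\epsilon=\delta/2$, it suffices to compare the expectations of $\Psi=\chi(\Lambda-\lambda x)$, uniformly in $x$, with error $O(n^{-c})$.

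*Step 1: two Gaussian models.* Take $\Lambda=\log\sum_ae^{\lambda\|X(a)\|}$. As a function of the norms, $\Psi$ has second derivatives $\Psi_{ab}$ with $\sum_{a,b}|\Psi_{ab}|\le C\lambda^2$.

The diagonal of $\rho^s=(1-s)\rho+s\tilde\rho$ is constant. Gaussian interpolation therefore gives
$$\frac d{ds}\mathbb E\Psi=\frac12\sum_{a\ne b}(\tilde\rho-\rho)_{ab}\,\mathbb E[\Psi_{ab}q_{ab}],$$
where $q_{ab}$ is the overlap of Lemma 6. To justify this, mollify the norm; the gradients stay bounded and converge almost everywhere to $uv'$.

For pairs of the first kind in the theorem, use $|q_{ab}|\le1$. For pairs of the second kind, $1-|\rho^s|$ is at least $\tau=n^{-1/3+\kappa}$ and at least $\min(s,1-s)|\tilde\rho-\rho|$. Lemma 6 then gives, w.o.p.,
$$|\tilde\rho-\rho|\,|q_{ab}|\le\frac{n^{-2/3+\delta}}{\tau}\min\Big\{\frac2\tau,\frac1{\min(s,1-s)}\Big\}.$$
Integrating in $s$, the total change in $\mathbb E\Psi$ is at most $Cn^{3\delta-\kappa}\log n$.

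*Step 2: derivative bounds.* It remains to compare $X$ with the Gaussian model of the same correlation. Take $\Lambda=\log\Theta$, where $\Theta=\sum_a\Theta_a$ and $\Theta_a=\operatorname{tr}e^{\lambda\mathcal H(X(a))}$. Then $\Psi=F(\Theta)$ with $|F^{(k)}(\Theta)|\le C\Theta^{-k}$.

Fix $(i,t)$. Let $\partial_a$ be the derivative in $x_{it}(a)$, and let $E=\partial_a\mathcal H(X(a))$. Integrate over the boundary of the rectangle $|\mathrm{Re}\,z|\le\|X(a)\|+1/\lambda$, $|\mathrm{Im}\,z|\le1/\lambda$. Since constants integrate to zero,
$$\partial_a^k\Theta_a=\frac{\lambda(k-1)!}{2\pi\mathrm i}\oint e^{\lambda z}\big[\operatorname{tr}(R(z)E)^k-\operatorname{tr}(\Pi E)^k\big]\,dz,$$
and $\lambda\oint|e^{\lambda z}||dz|\le C\Theta_a$.

Let $X(a)$ be regular and put $\psi=n^{-1/3+4\delta}$. The part of the contour with $\mathrm{Re}\,z<\|X(a)\|-n^{-1/6+\delta}$ contributes at most $n^Ce^{-n^{2\delta}}\Theta_a$. On the rest, (7) gives $|e'(R-\Pi)f|\le Cn^{-1/2}\psi$. Hence
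$$|\partial_a^k\Theta_a|\le Cn^{-k/2}\psi\,\Theta_a,\qquad1\le k\le4.\tag{8}$$

The third derivative needs more care. With $t$ indexing the second block,
$$\operatorname{tr}(RE)^3=2R_{it}^3+6R_{it}R_{ii}R_{tt}=6(NT)^{-1/2}R_{it}+O(n^{-3/2}\psi^2).$$
Let $m_{it}(a)=\mathbb Ex_{it}(a)^3$, and include in $\mathcal E$ the vectors $(m_{it}(a))_t$, normalized and padded with zeros. Then $|\sum_tm_{it}(a)R_{it}|\le C\psi$ for each $i$, so
$$\Big|\sum_{i,t}m_{it}(a)\,\partial_a^3\Theta_a\Big|\le C(\psi+n^{1/2}\psi^2)\,\Theta_a.\tag{9}$$

The bound (8) persists if one entry is changed by $O(n^\delta)$. Indeed, by the Woodbury identity such a change moves $e'R(z_0)f$ by $O(n^{-1+\delta})$. As long as the norm stays within $2n^{-1/6+\delta}$ of $\mu$, (8) shows that $\lambda^{-1}\log\Theta_a$ moves by $o(n^{-1/6})$. This quantity is within $o(n^{-1/6})$ of the norm. By continuity, (6) continues to hold with doubled bounds.

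*Step 3: interpolation.* Let $X^s=\sqrt s\,X+\sqrt{1-s}\,X^G$, where $X^G$ is Gaussian with correlation $\rho$ and independent of $X$. For each $s$, w.o.p. all $X^s(a)$ are regular and all entries of $X$ are at most $n^\delta$ in modulus. The exceptional event is negligible, because $|\partial_a^k\Theta_a|\le n^C\Theta_a$ always.

Apply Gaussian integration by parts to $X^G$, and Taylor's formula in each vector $x_{it}(\cdot)$. The second-order terms cancel, leaving
$$\frac d{ds}\mathbb E\Psi(X^s)=\frac{\sqrt s}4\sum_{i,t}\sum_{a,b,c}\mathbb E[x_{it}(a)x_{it}(b)x_{it}(c)]\;\mathbb E\,\partial_a\partial_b\partial_c\Psi(X^s)+\mathcal R.$$
By (8) and its stability, the fourth derivatives of $\Psi$ in a given entry have absolute sum at most $Cn^{-2}\psi$. Thus $|\mathcal R|\le Cn^{4\delta}\psi$.

By the chain rule, $\partial_a\partial_b\partial_c\Psi$ equals $1\{a=b=c\}F'(\Theta)\partial_a^3\Theta_a$ plus products of at least two derivatives of $\Theta$. These products have absolute sum at most $Cn^{-3/2}\psi^2$. Together with (9), this gives
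$$\Big|\frac d{ds}\mathbb E\Psi(X^s)\Big|\le C(n^{4\delta}\psi+n^{1/2}\psi^2)\le Cn^{-1/6+8\delta}.$$
Choose $\delta<\min(\kappa/4,1/50)$ to finish the proof. ∎

## Appendix E. Proof of Theorem 3

*Step 1: reduction.* Doubling implies polynomial covering numbers, so $\ell_n\asymp\log n$. Enlarge $A_n$ so that it is an $n^{-1}$-net of $(\mathbf B,d)$.

In the Gaussian model, Lemma 1 and Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) show that the oscillation of $\|X(\cdot)\|$ on a set of diameter $\varepsilon$ satisfies
$$\mathbb P\big(\text{oscillation}>C\varepsilon(1+t)\big)\le2e^{-t^2}.\tag{10}$$
So the Gaussian suprema over $\mathbf B$ and $A_n$ differ by $O_p(n^{-1/2})$. By Assumption 4 and Theorem 2, it suffices to treat the Gaussian maximum $Z=Z_{A_n}$, centered at its own $e^{-1}$-quantile $b_n$. The resulting limit law then also gives $\mu_n^*-b_n=o(\sigma/\sqrt{x_n})$.

*Step 2: the tail of one matrix.* Uniformly for $x\asymp(\log n)^{2/3}$,
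$$\log\mathbb P(\|G\|>\mu+\sigma x)\sim-\tfrac23x^{3/2}.\tag{11}$$
The lower bound on the probability is Theorem 1.3(ii) of Baslingker et al. (2024). Their Theorem 1.1(ii) gives the upper bound $\exp(-(\frac43-o(1))x^{3/2})$ for a standard complex Gaussian matrix $G^{\mathbb C}$.

To transfer it, we use a theorem of Forrester and Rains (2001). The second largest point in the union of the singular values of independent real Gaussian matrices of sizes $N\times T$ and $(N+1)\times(T+1)$ is distributed as $\|G^{\mathbb C}\|$. Hence $\mathbb P(\|G\|>t)^2\le\mathbb P(\|G^{\mathbb C}\|>t)$, which completes (11).

*Step 3: tails of small sets.* Fix $\delta>0$ and put $\varepsilon_1=n^{-1/6+\delta}$ and $\varepsilon_2=n^{-1/6+2\delta}$. Call a nonempty $F\subset A_n$ *small* if its diameter is at most $4\varepsilon_2$.

A small set is covered by $O(n^{C\delta})$ sets of diameter $n^{-1/6-\delta}$, where $C$ does not depend on $\delta$. By (10), the oscillation on each of them is at most $n^{-1/6}$ w.o.p. A union bound and (11) give, uniformly over small $F$ and $y\in[1/2,2]$,
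$$\log\mathbb P(Z_F>\mu+\sigma x_ny)=-\ell_n\big(y^{3/2}+O(\delta)+o(1)\big).\tag{12}$$

*Step 4: independent blocks.* We use a random padded partition (cf. Gupta, Krauthgamer and Lee, 2003). Let $(c_j)$ be a maximal $\varepsilon_2$-separated subset of $A_n$, and let $U$ be uniform on $[\varepsilon_2,2\varepsilon_2]$. Assign each point to the first $c_j$ within distance $U$.

Discard a point $a$ if $|d(a,c_j)-U|\le\varepsilon_1$ for some $j$. By doubling, only a bounded number of centers are relevant to a given point, so it is discarded with probability at most $C\varepsilon_1/\varepsilon_2=Cn^{-\delta}$. By Fubini's theorem, we can fix a value of $U$ for which the maximizer of $\|X(\cdot)\|$ on $A_n$ is discarded with probability at most $Cn^{-\delta}$.

The remaining points form small blocks $F_j$ at mutual distances greater than $\varepsilon_1$. Across blocks, $1-|\rho|\ge\varepsilon_1^2/2$. Apply Theorem 2 with the correlations across blocks set to zero. Uniformly in $x$,
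$$\mathbb P(Z\le x)=\prod_j\big(1-\mathbb P(Z_{F_j}>x)\big)+o(1).\tag{13}$$
In the same way, the matrices indexed by an $\varepsilon_1$-separated set may be treated as independent.

Now let $\delta=\delta_n\to0$ so slowly that all these errors still vanish. The term $O(\delta)$ then disappears from (12).

*Step 5: location.* The set $A_n$ is covered by $e^{\ell_n}$ small sets. By doubling, it also contains an $\varepsilon_1$-separated set of $e^{(1-o(1))\ell_n}$ points. By (12), $\mathbb P(Z>\mu+\sigma x_ny)$ tends to $0$ for $y>1$ and to $1$ for $y<1$. Hence $b_n=\mu+(1+o(1))\sigma x_n$.

*Step 6: hazard rates.* Let $\Phi$ be the standard normal distribution function. Since $Z_F$ is a convex function of a Gaussian vector, the inequality of Ehrhard (1983) says that
$$\varphi_F(y)=\Phi^{-1}\big(\mathbb P(Z_F\le\mu+\sigma x_ny)\big)$$
is concave. By (12), $\varphi_F(y)/\sqrt{2\ell_n}\to y^{3/4}$, uniformly in small $F$ and $y\in[1/2,2]$. For concave functions this forces uniform convergence of the one-sided derivatives near $y=1$. By Mills' ratio, there
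$$-\frac d{dy}\log\mathbb P(Z_F>\mu+\sigma x_ny)\sim\varphi_F(y)\,\dot\varphi_F(y)\sim\tfrac32\ell_n\sqrt y.$$

A shift of the threshold by $\sigma w/\sqrt{x_n}$ changes $y$ by $w/(\frac32\ell_n)$. Therefore, uniformly in $j$,
$$\mathbb P\big(Z_{F_j}>b_n+\sigma w/\sqrt{x_n}\big)=(1+o(1))\,e^{-w}\,\mathbb P(Z_{F_j}>b_n).$$
These probabilities tend to zero uniformly, by (12). Since $\mathbb P(Z\le b_n)=e^{-1}$, (13) gives $\sum_j\mathbb P(Z_{F_j}>b_n)\to1$. A second application of (13) yields the limit $\exp(-e^{-w})$. ∎
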